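# Factorial Convergence of the Zhang–Tapia Primal-Dual Interior-Point Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear programming, Primal-dual interior-point algorithms, Superlinear convergence, Iteration complexity, Analytic center.

## Abstract

The large-step algorithm of Zhang and Tapia is polynomial, and its duality gap converges $Q$-superlinearly if its iterates converge. We ask how fast this convergence is, and whether it affects the worst-case number of iterations. Take the parameters of their superlinear convergence theorem, and let the cap $\sigma$ on the centering parameter be at most $\gamma/(12\ln(n/\gamma))$, where $\gamma$ is the neighborhood constant. Then the gap after $k$ iterations is at most $D^k/k!$ times the initial gap, where $D$ does not depend on the right-hand side, the cost vector or the starting point. For fixed parameters and fixed $n\ge4$, reducing the gap by the factor $2^{-L}$ takes $(1+o(1))L/\log_2L$ iterations in the worst case, even for nondegenerate problems. Unless the algorithm terminates, its iterates converge to the analytic center of the solution set, either quadratically or with an error of exact order $1/k$. Under the same cap, one change in the centering rule lowers the iteration count to $O(\log L)$ in fixed dimension. Some cap is necessary: for $4\gamma\le\sigma\le1/2$ the original algorithm can oscillate while its gap converges only linearly.

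## 1 Introduction

The problem under study is

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$. A pair $(x,y)\ge0$ is feasible if $Ax=b$ and $c-y$ lies in the range of $A^T$. It is a solution if, in addition, its duality gap $x^Ty$ is zero. We assume that a positive feasible pair exists. For such a pair put $\mu=x^Ty/n$ and $w=xy/\mu$. Products and quotients of vectors are taken componentwise, and $e$ is the vector of ones.

Zhang and Tapia [13] constructed an algorithm that takes long steps in the wide neighborhood

$$\gamma e\le w\le\Gamma e. \tag{1.2}$$

Its centering parameter is proportional to a measure of the second-order terms, up to a cap $\sigma$. They proved a global linear bound and, assuming that the iterates converge, $Q$-superlinear convergence of the gap. They regarded these as statements of different kinds, and the second comes with no rate. It is natural to ask what the rate is, and whether it shows up in the worst-case iteration count.

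We answer both questions when

$$\sigma\le\frac{\gamma}{12\ln(n/\gamma)}. \tag{1.3}$$

Under this condition we prove the following.

* The inequality $\mu_k\le D^k\mu_0/k!$ holds from the first iteration on. The constant $D$ is bounded in terms of $n$ and the parameters alone, and the bound is polynomial when $A$ is totally unimodular.
* For fixed parameters and $n\ge4$, the worst-case number of iterations needed to gain $L$ bits is asymptotic to $L/\log_2L$.
* An infinite iteration sequence converges to the analytic center of the solution set. Either the convergence is quadratic, or both the error and $\mu_{k+1}/\mu_k$ have exact order $1/k$.
* A modified centering rule needs $O(\log L)$ iterations in fixed dimension, and its gap converges quadratically on every problem.

We also show that the convergence assumption in [13] cannot be dropped when $4\gamma\le\sigma\le1/2$.

The closest global result is due to Monteiro and Tsuchiya [8], who build on Vavasis and Ye [11]. They bound the iteration count of the Mizuno–Todd–Ye predictor-corrector method by $O(n^2\log L)$ plus a term depending only on $A$. That bound is smaller than ours, but the method stays in a narrow neighborhood and recenters after every predictor step. The method of Allamigeon, Dadush, Loho, Natura and Végh [1] removes the dependence on $L$, using a narrow neighborhood and different directions. We know of no earlier bound that is sublinear in $L$ and uniform in $b$ and $c$ for a wide-neighborhood Newton method without corrector steps.

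Subscripts count iterations and superscripts index components. The norm $\|\cdot\|$ is Euclidean. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$.

Section 2 states the algorithm and reviews earlier work, and Section 3 collects basic estimates. Sections 4 and 5 prepare the global bound, which is proved in Section 6. Section 7 determines the asymptotic rate. Section 8 gives the lower bound and the oscillating example. The modification is analyzed in Section 9, and Section 10 contains concluding remarks.

## 2 The Algorithm

Let $S$ be the $n$-dimensional space of pairs $(\Delta x,\Delta y)$ with $A\Delta x=0$ and $\Delta y$ in the range of $A^T$. At a positive feasible pair, the *relative form* of an element of $S$ is $(p,q)=(\Delta x/x,\Delta y/y)$. The Newton step and the centering step of Kojima, Mizuno and Yoshise [6] are the elements of $S$ determined by

$$p^N+q^N=-e,\qquad p^C+q^C=e/w. \tag{2.1}$$

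Zhang and Tapia measure the second-order terms by

$$\omega=\max\{\|p^Nq^N\|_\infty,\ \|p^Nq^C\|_\infty,\ \|p^Cq^N\|_\infty,\ \|p^Cq^C\|_\infty\}.$$

**Algorithm 1 (Zhang and Tapia)**
*Fix $0<\gamma\le1/2$, $2\le\Gamma<n$, $0<\sigma<1$ and $\rho\ge16\Gamma$. Start from a positive feasible pair satisfying (1.2). For $k=0,1,\dots$, while $\mu_k>0$, do the following.*

**Step 1** *Compute the two steps (2.1) and $\omega_k$.*

**Step 2** *Choose $\sigma_k$ between $\frac12\min(\rho\omega_k,\sigma)$ and $\min(\rho\omega_k,\sigma)$. Put $p_k=p_k^N+\sigma_kp_k^C$ and $q_k=q_k^N+\sigma_kq_k^C$, and let*

$$x(\alpha)=x_k(e+\alpha p_k),\qquad y(\alpha)=y_k(e+\alpha q_k),\qquad\mu(\alpha)=x(\alpha)^Ty(\alpha)/n.$$

**Step 3** *Choose $\gamma_k\in[\gamma,\min(1/2,\min w_k)]$ and $\Gamma_k\in[\max(2,\max w_k),\Gamma]$. Let $\alpha_k$ be the least $\alpha>0$ at which a component of $x(\alpha)y(\alpha)$ equals $\gamma_k\mu(\alpha)$ or $\Gamma_k\mu(\alpha)$.*

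**Step 4** *Set $(x_{k+1},y_{k+1})=(x(\alpha_k),y(\alpha_k))$.*

If $\sigma_k=0$, then $p_k^Nq_k^N=0$, and we take $\alpha_k=1$, which gives a solution. After termination we put $\mu_k=0$.

This is Algorithm 2 of [13] with $\rho^u=\rho$. The condition $\rho\ge16\Gamma$ is the one used there for fast convergence. Our Step 2 allows slightly more choices than theirs, and our upper bounds hold for all choices in Steps 2 and 3.

**Theorem 2.1 (Zhang and Tapia [13])**
*Their algorithm multiplies the gap by at most $1-\sigma(1-\sigma)\gamma^2/(16\Gamma n)$ in each iteration. It converges $Q$-quadratically if the solution is a strictly complementary nondegenerate vertex. Its gap converges $Q$-superlinearly if*

(i) *the iterates converge to a strictly complementary solution, and*

(ii) *$\sigma_k$ keeps the distance prescribed in [13, (8.3)] from the components of $-p_k^N/p_k^C$ and $-q_k^N/q_k^C$.*

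The local statements rest on the theory of Zhang, Tapia and Dennis [15]. Güler and Ye [5] showed that strict complementarity of the limit is automatic. Tapia, Zhang and Ye [10] proved convergence of the iterates when $\sigma_k\to0$ at least $R$-linearly. Theorem 7.1 shows that Algorithm 1 can violate that hypothesis, and also that (ii) is unnecessary.

The tendency of centering steps to pull the iterates toward the analytic center is known from [2], [4] and [14]. Quadratic convergence without nondegeneracy was obtained for predictor-corrector methods in [7] and [12].

## 3 Basic Estimates

The letter $C$ denotes a quantity bounded by a fixed polynomial in $n$, $1/\gamma$, $1/\sigma$, $1/(1-\sigma)$ and $\rho$. It may change from line to line, but it never depends on $A$, $b$, $c$ or the starting point. We write

$$t_k=\alpha_k\sigma_k,\qquad r_k=\mu_{k+1}/\mu_k=1-\alpha_k+t_k.$$

We will *exchange* $x^i$ with $y^i$ for some indices $i$, and *rescale* $(x^i,y^i)$ to $(x^i/\lambda^i,\lambda^iy^i)$ with $\lambda^i>0$. These operations preserve $\mu$, $w$, $\omega$ and the algorithm. They also preserve the identity $\Delta x^T\Delta y=0$ on $S$. Hence any two elements of $S$, in relative form, satisfy

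$$w^T(pq'+p'q)=0. \tag{3.1}$$

The next two lemmas hold after any exchange and rescaling.

**Lemma 3.1** *At a point satisfying (1.2), every element of $S$ has*

$$\|p\|^2+\|q\|^2\le\gamma^{-1}w^T(p+q)^2. \tag{3.2}$$

*The vectors $p^N,q^N,p^C,q^C$ have norm at most $\sqrt n/\gamma$. Moreover,*

$$\omega\le n/\gamma^2,\qquad\omega\le C(\|p^N\|+\|p^C\|),$$

*and $\|p^C\|\le2\sqrt n\,\omega$ whenever $\|p^N\|\le1/2$.*

**Proof:** Inequality (3.2) follows from $w^T(pq)=0$. With (2.1) it gives the norm bounds, and these give both bounds on $\omega$. If $\|p^N\|\le1/2$, each component of $q^N$ has modulus at least $1/2$, so $\|p^C\|_\infty\le2\omega$. □

**Lemma 3.2** *If $\sigma_k>0$, then*

$$\min\Big(1,\frac{\sigma_k}{2\Gamma\|p_kq_k\|_\infty}\Big)\le\alpha_k\le\frac1{1-\sigma_k}. \tag{3.3}$$

*Furthermore:*

(i) *$t_k\ge\omega_k/C$, and $r_k\le1-\delta$ for a constant $\delta\ge1/C$;*

(ii) *if $\rho\omega_k\le\sigma$, then $\alpha_k\ge1$ and $r_k\le\sigma_k\le\rho\omega_k$;*

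(iii) *if $k\ge1$, then $\max w_k\ge1+1/(2n)$.*

**Proof:** The argument for (3.3) is that of [13]. We have

$$x(\alpha)y(\alpha)=\mu_k[(1-\alpha)w_k+\alpha\sigma_ke+\alpha^2w_kp_kq_k].$$

For $0<\alpha\le1$, every component of $x(\alpha)y(\alpha)-\gamma_k\mu(\alpha)e$ and of $\Gamma_k\mu(\alpha)e-x(\alpha)y(\alpha)$ is therefore at least

$$\alpha\mu_k(\sigma_k/2-\alpha\Gamma\|p_kq_k\|_\infty).$$

This gives the lower bound. At $\alpha=1/(1-\sigma_k)$ we have $\mu(\alpha)=0$, so some product is nonpositive. This gives the upper bound.

Since $\|p_kq_k\|_\infty\le4\omega_k$, we get $\alpha_k\ge\min(1,\sigma_k/(8\Gamma\omega_k))$. The ratio $\sigma_k/\omega_k$ is always at least $\sigma\gamma^2/(2n)$, and it is at least $8\Gamma$ when $\rho\omega_k\le\sigma$. This proves (i) and (ii).

For $k\ge1$ the vector $w_k$ has mean one and a component outside $(1/2,2)$, which proves (iii). □

By (i), an interval $[s,\lambda s]$ with $s>0$ contains at most $1+\delta^{-1}\ln\lambda$ of the numbers $\mu_k$. We will use this count repeatedly.

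## 4 Dividing the Iteration Sequence

A *circuit* is a nonzero vector of minimal support in the null space of $A$. Let $\kappa$ be the largest ratio between the moduli of two nonzero components of a circuit. For totally unimodular $A$ we have $\kappa=1$. Put

$$T=7n\min\{2^n,\ n\log_2(2\kappa)\},\qquad\Lambda=(n/\gamma)^4.$$

The two lemmas of this section adapt known ideas to the neighborhood (1.2). The max central path, its division into polarized segments, and the use of singular values on a segment come from [1]. The approximation by circuits comes from Dadush, Koh, Natura, Olver and Végh [3].

Fix any $K$ with $\mu_K>0$.

**Lemma 4.1** *The set $\{0,\dots,K\}$ can be divided into at most $T$ intervals, called stretches, with the following property. For each stretch there is an exchange after which $x_k\le\Lambda x_l$ for all $k,l$ in the stretch.*

**Proof:** Let $\bar x$ solve (1.1). For $g>0$, let $m_i(g)$ be the maximum of $x^i$ over the feasible $x$ with $c^Tx\le c^T\bar x+g$. If $g=n\mu_k$, then $x_k$ belongs to this level set, and every $x$ in it satisfies $x^Ty_k\le2g$. Since $x_k^iy_k^i\ge\gamma\mu_k$,

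$$x_k^i\le m_i(n\mu_k)\le(2n/\gamma)x_k^i. \tag{4.1}$$

Fix $i$, and consider the circuits $h$ with $h^i>0$ that are feasible directions at $\bar x$. They satisfy $c^Th\ge0$. Moving from $\bar x$ along $h$ as far as the level set allows increases $x^i$ by $\min(a_hg,\ell_h)$, where

$$a_h=h^i/c^Th,\qquad\ell_h=\min\{\bar x^jh^i/|h^j|:h^j<0\},$$

and infinite values are allowed. Let $f_i(g)$ be the maximum of $\bar x^i$ and all these increases. Then $f_i\le m_i$.

Conversely, let $x$ be in the level set. Then $x-\bar x$ is a sum of at most $n$ circuits whose signs conform to those of $x-\bar x$ [9]. Each summand $h$ has $\bar x+h\ge0$. Hence all summands have nonnegative cost, and each has cost at most $g$. It follows that $m_i\le(n+1)f_i$.

Round each finite $\ell_h$ down to a power of two, and call the resulting function $\tilde f_i$. Then

$$\tilde f_i\le m_i\le2(n+1)\tilde f_i. \tag{4.2}$$

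A finite $\ell_h$ lies in $[\bar x^j/\kappa,\kappa\bar x^j]$ for some $j$. So the number of distinct rounded values, including $\infty$, is at most

$$\nu=\min\{2^n,\ 2n\log_2(2\kappa)+1\}.$$

For each value only the largest $a_h$ matters. Since $\tilde f_i$ is nondecreasing and $\tilde f_i(g)/g$ is nonincreasing, each constant value and each slope is attained on a single interval. Thus at most $2\nu$ points cut $(0,\infty)$ into intervals on which $\tilde f_i$ is constant or proportional to $g$.

Superimposing these cuts for all $i$ gives at most $2n\nu+1\le T$ intervals. As $\mu_k$ decreases, they define intervals of indices. On each of these, by (4.1) and (4.2), either $x_k^i$ or $x_k^i/\mu_k$ varies by a factor of at most $4n(n+1)/\gamma$. In the second case $y_k^i=w_k^i\mu_k/x_k^i$ varies by a factor of at most $4n(n+1)\Gamma/\gamma^2\le\Lambda$, and we exchange $x^i$ with $y^i$. □

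When working on a stretch with last index $E$, we make this exchange and rescale so that $x_E=e$. All components of $x_k$ and $y_k/\mu_k$ then lie in $[1/C,C]$.

**Lemma 4.2** *For each stretch there are $s_0=\mu_E$ and $s_1,\dots,s_n\in[0,\infty]$ such that, throughout the stretch,*

$$\|p_k^N\|\le C\varepsilon_k,\qquad\text{where}\quad\varepsilon_k=\max_{0\le j\le n}\min(\mu_k/s_j,\ s_j/\mu_k).$$

**Proof:** The quadratic forms $\|\Delta x\|^2$ and $\|\Delta y\|^2$ on $S$ have a positive definite sum. Hence $S$ has a basis $(\xi_j,\eta_j)$, $1\le j\le n$, that is orthogonal for both. Put $s_j=\|\eta_j\|/\|\xi_j\|$. Expand

$$(x_E-x_k,\ y_E-y_k)=(\xi',\eta')+(\xi'',\eta''),$$

where the first pair collects the terms with $s_j\ge\mu_k$. By orthogonality,

$$\|\xi'\|\le\frac{\varepsilon_k}{\mu_k}\|y_E-y_k\|\le C\varepsilon_k,\qquad\|\eta''\|\le\varepsilon_k\mu_k\|x_E-x_k\|\le C\varepsilon_k\mu_k.$$

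Let $(p',q')$ be the relative form of $(\xi',\eta')$. Then $q'+e=(y_E-\eta'')/y_k$. Since $\mu_E/\mu_k\le\varepsilon_k$, we obtain $\|p'\|+\|q'+e\|\le C\varepsilon_k$. Now apply (3.2) to $(p_k^N-p',q_k^N-q')$, whose two parts add up to $-(p'+q'+e)$. □

Divide a stretch into at most $n+1$ *groups*, each given by $s\le\mu_k<s'$ for two consecutive members $s<s'$ of $\{s_0,\dots,s_n,\infty\}$. In a group,

$$\varepsilon_k=\max(s/\mu_k,\ \mu_k/s'). \tag{4.3}$$

The indices of a group with $\varepsilon_k\le\varepsilon$ are therefore consecutive. Summing two geometric series shows that they satisfy

$$\sum\varepsilon_k\le2\varepsilon/\delta. \tag{4.4}$$

## 5 Descent of a Barrier Function

Lemma 4.2 controls the Newton step, but $\omega_k$ also contains the centering step. The iterates never return to the central path, so proximity cannot be used to control that step. We use instead the function

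$$\phi_k=-\sum_i\ln x_k^i,$$

formed on each stretch after the exchange. We will need the inequalities

$$\frac{a^2}{2\Lambda}\le a-\ln(1+a)\le(1+\ln\Lambda)a^2\qquad(\Lambda^{-1}\le1+a\le\Lambda). \tag{5.1}$$

They follow from

$$a-\ln(1+a)=a^2\int_0^1\frac{s\,ds}{1+sa},\qquad\max(1-s,\Lambda^{-1})\le1+sa\le\Lambda.$$

**Lemma 5.1** *Assume (1.3). If $k$ and $k+1$ lie in the same stretch, then*

$$\phi_{k+1}\le\phi_k-t_k\omega_k^2/C+C\|p_k^N\|.$$

**Proof:** We omit the subscript $k$ where possible. Put $a=x_{k+1}/x_k-e=\alpha p^N+tp^C$. From $w^T(p^Cq^C)=0$ and $wq^C=e-wp^C$ we get

$$e^Tp^C=w^T(p^C)^2\ge\gamma\|p^C\|^2.$$

Let $\Psi=1+\ln\Lambda$. Since $n/\gamma\ge6$, we have $\Psi\le5\ln(n/\gamma)$. By (5.1) and Lemma 3.1,

$$\phi_{k+1}-\phi_k\le-e^Ta+\Psi\|a\|^2\le-t(\gamma-\Psi t)\|p^C\|^2+C\|p^N\|.$$

By (3.3), $t\le\sigma/(1-\sigma)$, so (1.3) gives $\Psi t\le\gamma/2$. Finally, Lemma 3.1 gives $\omega^2\le C(\|p^C\|^2+\|p^N\|)$. □

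The next lemma bounds all later progress in terms of the current steps.

**Lemma 5.2** *If $k\le l$ lie in the same stretch, then*

$$\phi_k-\phi_l\le C\big(\|p_k^C\|^2+\|p_k^N\|+\mu_l/\mu_k\big).$$

**Proof:** Put $\zeta=x_l/x_k-e$. Apply (3.1) at iterate $k$ to the centering step, paired first with $(x_l-x_k,y_l-y_k)$ and then with the Newton step. Using (2.1), we obtain

$$e^T\zeta=w^T(p^C\zeta)+w^Tp^C-w^T(p^Cy_l/y_k),\qquad w^Tp^C=e^Tp^N-2w^T(p^Cp^N).$$

Therefore

$$e^T\zeta\le\Gamma\|p^C\|\,\|\zeta\|+C\|p^N\|+C\mu_l/\mu_k.$$

By (5.1), $\phi_k-\phi_l\le e^T\zeta-\|\zeta\|^2/(2\Lambda)$. Maximizing over $\|\zeta\|$ gives the result. □

## 6 Global Factorial Convergence

**Theorem 6.1 (Global Factorial Convergence)**
*Let $\{(x_k,y_k)\}$ be generated by Algorithm 1, and assume (1.3). There is a number $D=CT$ such that:*

(i) *for each $\tau\in(0,1]$, at most $D/\tau$ iterations have $\omega_k\ge\tau$, and at most $D/\tau$ have $r_k\ge\tau$;*

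(ii) *for every $k\ge0$,*

$$x_k^Ty_k\le\frac{D^k}{k!}\,x_0^Ty_0.$$

*In particular, the algorithm terminates or its gap converges $Q$-superlinearly.*

**Proof:** We first show that each group contains at most $C/\tau$ indices with $\omega_k\ge\tau$.

Let $C_0\ge1$ be the constant in Lemma 4.2. Let $J$ be the set of indices in the group with $\varepsilon_k\le\tau^2/(2C_0)$. By (4.3), the group has at most

$$2+2\delta^{-1}\ln(2C_0/\tau^2)\le C/\tau$$

indices outside $J$. Suppose that $J$ is nonempty, and let $l$ be its last index. At most $C/\tau$ indices $k\in J$ have $\mu_l/\mu_k\ge\tau^2$. Let $J'$ be the rest of $J$.

For $k\in J'$ we have $\|p_k^N\|\le\tau^2/2$, and so $\|p_k^C\|\le2\sqrt n\,\omega_k$. Sum Lemma 5.1 from $k$ to $l-1$, using $t_j\ge\omega_j/C$ and (4.4). Then bound $\phi_k-\phi_l$ by Lemma 5.2. The result is

$$\sum_{j=k}^{l-1}\omega_j^3\le C(\omega_k^2+\tau^2)\qquad(k\in J'). \tag{6.1}$$

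For $i\ge0$, let $N_i$ be the number of $k\in J'$ with $2^i\tau\le\omega_k<2^{i+1}\tau$. Applying (6.1) at the first such index gives

$$N_i(2^i\tau)^3\le C(2^i\tau)^2.$$

Hence $\sum_iN_i\le C/\tau$, as claimed.

There are at most $(n+1)T$ groups, and the bound does not depend on $K$. This proves (i) for $\omega_k$. By Lemma 3.2(ii) and $r_k<1$, we always have $r_k\le(\rho/\sigma)\omega_k$. So (i) holds for $r_k$ after enlarging $C$.

By (i), the $j$-th largest of $r_0,\dots,r_{k-1}$ is at most $D/j$. Multiplying these bounds gives (ii). □

**Corollary 6.1** *Under (1.3), $\mu_k\le2^{-L}\mu_0$ whenever*

$$k\ge6\Big(D+\frac{L}{\ln(2+L/D)}\Big).$$

**Proof:** Put $\lambda=L/D$. Since $\ln(2+\lambda)\le\sqrt{2+\lambda}$, we have

$$\frac kD\ge\frac{6(1+\lambda)}{\sqrt{2+\lambda}}\ge3\sqrt{2+\lambda}.$$

Since $k!\ge(k/3)^k$, it follows that $D^k/k!\le(2+\lambda)^{-k/2}\le2^{-L}$. □

## 7 The Exact Asymptotic Rate

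In this section the problem is fixed, and constants may depend on it. They are uniform over all points that satisfy (1.2) and $\mu\le1$.

By the Goldman–Tucker theorem, exactly one of $x^i$ and $y^i$ vanishes on the whole solution set. Exchange so that it is always $y^i$. The *analytic center* is the solution that maximizes $\prod_ix^i$. Rescale so that it is $(e,0)$.

Let $V=\{\Delta x:(\Delta x,0)\in S\}$, and let $P$ be the orthogonal projector onto $V$. The solution set is $\{(x,0):x\in e+V,\ x\ge0\}$, and maximality gives $Pe=0$.

By (3.1) and a dimension count, the $y$-parts of the elements of $S$ fill $V^\perp$. Hence there is a linear map $M:V^\perp\to V^\perp$ with

$$S=\{(v+M\eta,\ \eta):v\in V,\ \eta\in V^\perp\}.$$

Write $x_k=e+v_k+My_k$ with $v_k\in V$, and put $d_k=\|v_k\|$.

From $(x-e)^Ty=0$ we get $e^Ty=n\mu$. Thus $\|y\|\asymp\mu$, and (1.2) gives $x\ge(\gamma/n)e$. The points with $\mu\le1$ form a bounded set, because a positive feasible pair exists. The distance from $(x_k,y_k)$ to the analytic center has exact order $d_k+\mu_k$.

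**Lemma 7.1** *With $\vartheta_k=\mu_k$, we have*

$$\|p_k^N\|=O(\vartheta_k),\qquad\|p_k^C\|=O(d_k+\vartheta_k),\qquad d_k=O(\|p_k^C\|+\vartheta_k), \tag{7.1}$$

$$v_{k+1}=(I-t_kH_k^{-1}G_k)v_k+O(\vartheta_k). \tag{7.2}$$

*Here $H_k$ and $G_k$ are symmetric operators on $V$ whose eigenvalues lie between two positive constants, and $G_k=I+O(d_k+\vartheta_k)$.*

**Proof:** The first estimate is known from [7] and [12]. To obtain it, apply (3.2) to the difference between the Newton step and $(-My,-y)\in S$.

The centering step satisfies

$$\Delta y^C/\mu=e/x-(w/x^2)\Delta x^C,\qquad P\Delta y^C=0.$$

Since $\Delta y^C=O(\mu)$, we have $\Delta x^C=P\Delta x^C+O(\mu)$. Since $Pe=0$, we have $P(e/x)=-P((x-e)/x)$. Define $Hv=P(wv/x^2)$ and $Gv=P(v/x)$ for $v\in V$. These operators have the stated properties, and

$$P\Delta x^C=-H^{-1}Gv_k+O(\mu).$$

This gives the rest of (7.1), and (7.2) follows because $\alpha_k$ is bounded. □

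The following lemma uses only the conclusions of Lemma 7.1. In Section 8 it will be applied with a different $\vartheta_k$.

**Lemma 7.2** *There are constants $0<c_1\le1\le C_1$ such that the following holds for every sufficiently large $R$. If*

$$R\vartheta_k\le d_k\le2/R\quad\text{and}\quad\max w_k\ge1+1/(2n), \tag{7.3}$$

*then*

$$c_1d_k\le r_k\le\sigma_k\le C_1d_k,$$

$$d_k-C_1d_k^2-C_1\vartheta_k\le d_{k+1}\le d_k-c_1d_k^2+C_1\vartheta_k.$$

**Proof:** All implied constants below are independent of $R$ once $R$ is large. By (7.1) and Lemma 3.1, $\omega_k\asymp d_k$. Hence Lemma 3.2(ii) applies, and

$$r_k\le\sigma_k\asymp t_k\asymp d_k.$$

Also $\alpha_kp_k=O(\vartheta_k+t_kd_k)=O(t_k/R)$. At an index $i$ where $w_k$ is largest, (2.1) gives

$$0\le\frac{y_{k+1}^i}{y_k^i}=r_k-t_k\Big(1-\frac1{w_k^i}\Big)-\alpha_kp_k^i\le r_k-\frac{t_k}{2n+1}+O(t_k/R).$$

So $r_k\ge t_k/(4n)$.

By (7.2), $v_{k+1}=(I-t_kH_k^{-1})v_k+O(d_k^3+\vartheta_k)$. The eigenvalues of the symmetric operator $t_kH_k^{-1}$ are positive and have exact order $d_k$. This gives both bounds on $d_{k+1}$. □

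**Theorem 7.1 (Exact Asymptotic Rate)**
*Let Algorithm 1 generate an infinite sequence. Assume either that (1.3) holds or that the sequence converges. Then it converges to the analytic center, and exactly one of the following occurs:*

(i) *the gap and the iterates converge $Q$-quadratically;*

(ii) *$\mu_{k+1}/\mu_k$, $\sigma_k$ and the distance to the analytic center all have exact order $1/k$.*

*If the primal-dual solution is unique, then (i) occurs. If the solution set has dimension between $1$ and $n-2$, then for every $\sigma$ there is a nonempty open set of starting points from which the sequence is infinite and satisfies (ii).*

**Proof:** For large $k$, (7.1) and Lemma 3.1 give $d_k=O(\omega_k+\mu_k)$. Under (1.3), Theorem 6.1 gives $\omega_k\to0$, so $d_k\to0$. If instead the sequence converges, then (7.2) gives $t_kd_k\to0$. Then $\omega_kd_k\to0$ by Lemma 3.2(i), and again $d_k\to0$.

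Fix $R\ge32C_1$ as in Lemma 7.2. Suppose that some iterate $l$ satisfies (7.3) with $d_l\le1/R$. We claim that the sequence is then infinite and satisfies (ii).

As long as (7.3) has held from $l$ to $k$, Lemma 7.2 gives $0<r_k\le1/16$, $d_{k+1}\ge d_k/2$, and

$$d_{k+1}\le d_l+C_1\sum_{j=l}^k\mu_j\le d_l+2C_1\mu_l\le2/R.$$

With Lemma 3.2(iii), this shows that (7.3) holds at $k+1$. It therefore holds for all $k\ge l$.

The ratio $\mu_k/d_k^2$ falls by a factor of at least four in each iteration. Hence $d_k-d_{k+1}\asymp d_k^2$ for large $k$, and so $1/d_{k+1}-1/d_k\asymp1$. Thus $d_k\asymp1/k$, and Lemma 7.2 proves the claim.

If no such $l$ exists, then $d_k\to0$ and Lemma 3.2(iii) force $d_k<R\mu_k$ for all large $k$. Then $r_k=O(\omega_k)=O(\mu_k)$, and the distance to the center has exact order $\mu_k$. This is (i). It is the only possibility when $V=\{0\}$.

Finally, let $1\le\dim V\le n-2$. Choose $\eta\in V^\perp$ with $e^T\eta=0$ and $\max\eta=\|\eta\|_\infty=1/3$. Put

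$$y_0=\mu_0(e+\eta),\qquad x_0=e+v_0+My_0,$$

where $v_0\in V$ is small and nonzero, and $0<\mu_0<\|v_0\|/R$. Then $w_0$ is close to $e+\eta$. So (1.2), (7.3) and $d_0\le1/R$ hold strictly, and the claim applies at all nearby feasible points. □

The proof shows where the factorial comes from. The mixed products in $\omega_k$ measure the distance $d_k$ to the analytic center. The resulting centering parameter reduces that distance only by a fraction of order $d_k$.

## 8 Two Examples

Both examples use the problem

$$\text{minimize }\ \beta(x^1-x^2)+x^3+\dots+x^n\quad\text{subject to}\quad x^1+x^2=2,\ x\ge0. \tag{8.1}$$

Its feasible pairs have $(x^1,x^2)=(1+v,1-v)$, $(y^1,y^2)=(u+\beta,u-\beta)$, and $y^j=1$ for $j\ge3$. Solving (2.1) gives

$$\Delta v^N=-\frac{(1-v^2)\beta}{\mu H},\qquad\Delta v^C=-\frac vH,\qquad H=\frac{(1-v)y^1+(1+v)y^2}{2\mu}. \tag{8.2}$$

**Theorem 8.1 (Worst-Case Iteration Count)**
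*Fix $n\ge4$ and parameters satisfying (1.3). Let $N(L)$ be the largest number of iterations that Algorithm 1 can need to reach $\mu_k\le2^{-L}\mu_0$, over all problems with $n$ variables and all admissible starting points. Then*

$$N(L)=(1+o(1))\frac{L}{\log_2L}\qquad(L\to\infty).$$

*The same holds if only problems with a nondegenerate, strictly complementary optimal vertex are allowed.*

**Proof:** The upper bound follows from Theorem 6.1, from $T\le7n2^n$, and from $\log_2k!=(1+o(1))k\log_2k$.

For the lower bound take $\beta=2^{-L}$ in (8.1). The solution $x=(0,2,0,\dots,0)$ is nondegenerate and strictly complementary. Exchange $x^j$ and $y^j$ for $j\ge3$, so that these components of $p^N$ and $p^C$ vanish.

If $|v|\le1/2$ and (1.2) holds, then $2\gamma/3\le H\le2\Gamma$. By (8.2), the conclusions of Lemma 7.1 hold with $d_k=|v_k|$, $\vartheta_k=\beta/\mu_k$ and $G_k=1$. Their constants do not depend on $\beta$, and so neither do those of Lemma 7.2.

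Fix a large $R\ge4C_1$. In the original variables, start from

$$x_0=(1+R^{-1},\ 1-R^{-1},\ \tfrac43,\ \tfrac23,\ 1,\dots,1),\qquad y_0=(1+\beta,\ 1-\beta,\ 1,\dots,1).$$

For large $L$, this point satisfies (1.2), $\mu_0\ge1$ and $\max w_0\ge1+1/(2n)$.

Put $c_2=c_1/C_1$. If $d_k\le1/R$ and $\vartheta_k\le c_2d_k^2$, then (7.3) holds, and

$$d_k-2C_1d_k^2\le d_{k+1}\le d_k.$$

This gives $1/d_{k+1}\le1/d_k+R$. By induction,

$$d_k\ge\frac1{R(k+1)},\qquad\frac{\mu_k}{\mu_0}\ge\frac{(c_1/R)^k}{k!},\qquad\vartheta_k\le c_2d_k^2$$

for every $k$ such that

$$2^{-L}\le\frac{c_2(c_1/R)^k}{R^2(k+1)^2\,k!}.$$

The right-hand side decreases with $k$, and the condition holds up to $k=(1-o(1))L/\log_2L$. For these $k$ we have $\mu_k>2^{-L}\mu_0$. □

The second example shows that (1.3) can be weakened by at most a factor of order $\ln(n/\gamma)$ when $\gamma\le1/8$.

**Theorem 8.2 (Linear Convergence under a Large Cap)**
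*Let $n\ge6$ and $4\gamma\le\sigma\le1/2$, with any admissible $\Gamma$ and $\rho$. On (8.1) with $\beta=0$, Algorithm 1 has a run whose iterates do not converge and for which $\mu_{k+1}/\mu_k=\sigma/(2-\sigma)$ for every $k$.*

**Proof:** We take $\sigma_k=\sigma$, $\gamma_k=\gamma$ and $\Gamma_k=\Gamma$, and verify below that these choices are admissible.

Here $H=u/\mu$ and $(w^1,w^2)=H(1+v,1-v)$. A step of length $\alpha$ replaces $u$ by $(1-\alpha)u+\alpha\sigma\mu$, and it acts in the same way on $x^j$ for $j\ge3$. It therefore multiplies $H-1$ and each $w^j-1$, $j\ge3$, by $1-\theta$, where

$$\theta=\frac{\alpha\sigma}{1-\alpha+\alpha\sigma}.$$

By (8.2), it multiplies $v$ by $1-\alpha\sigma/H$. The function $\theta$ increases with $\alpha$ and equals $2$ at $\bar\alpha=2/(2-\sigma)$.

Put $t=\bar\alpha\sigma$ and $H_\pm=1\pm\sqrt{1-t(2-t)/2}$. Then

$$(1-t/H_+)(1-t/H_-)=-1.$$

From $\sigma\le t\le2/3$ and $t(2-t)\le2\sigma$ we get $5/3<H_+<2$ and $\sigma/3\le H_-\le3\sigma/5$. In particular, $\lambda=1-t/H_+$ lies in $[3/5,1)$.

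Start with $\mu_0=1$, $H=H_+$, $v_0=\sigma/6$ and

$$(w^3,\dots,w^n)=(H_-,\ H_-,\ \gamma,\ 2-\gamma,\ 1,\dots,1).$$

Steps of length $\bar\alpha$ interchange $H_+$ with $H_-$, and $\gamma$ with $2-\gamma$. They take $v$ periodically through $v_0,\lambda v_0,-v_0,-\lambda v_0$.

Along each step, $H_-\le H\le H_+$ and $|v|\le\sigma/6\le\min(1/12,H_-/2)$. Hence the components $w^1,\dots,w^4$ stay between

$$\tfrac{11}{12}H_->\gamma\qquad\text{and}\qquad(2-H_-)(1+H_-/2)<2.$$

The boundary is first met when $w^5$ or $w^6$ falls to $\gamma$, which happens at $\theta=2$. Thus $\alpha_k=\bar\alpha$ and $r_k=\sigma/(2-\sigma)$.

Finally, $\omega_k\ge|v_k|/H_+\ge\sigma/20$ and $\rho\ge32$. So $\min(\rho\omega_k,\sigma)=\sigma$, and $\sigma_k=\sigma$ is admissible. □

This run is also allowed by the rules of [13], including condition (ii) of Theorem 2.1. The ratios in that condition, where defined, are $0$, $H$ and $w^3,\dots,w^n$. All are at distance at least $2\sigma/5$ from $\sigma$, while the required distance is at most $\sigma/(8n+4)$.

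## 9 A Quadratically Convergent Modification

Section 7 suggests dropping the products that involve the centering step once they are small.

**Algorithm 2** *Proceed as in Algorithm 1, but whenever $\rho\omega_k\le\sigma$, take $\sigma_k=\rho\|p_k^Nq_k^N\|_\infty$.*

**Theorem 9.1 (Logarithmic Dependence on $L$)**
*Assume (1.3), and let $L\ge1$. Algorithm 2 reaches $\mu_k\le2^{-L}\mu_0$ within*

$$CT+(n+1)T\log_2L$$

*iterations. On every problem it terminates or its gap converges $Q$-quadratically.*

**Proof:** Call an iteration *fast* if $\rho\omega_k\le\sigma$, and *slow* otherwise. In a fast iteration,

$$\|p_kq_k\|_\infty\le\sigma_k/\rho+3\sigma_k\omega_k\le4\sigma_k/\rho.$$

So (3.3) gives $\alpha_k\ge1$, and

$$r_k\le\sigma_k\le\min(\sigma,\ C\|p_k^N\|). \tag{9.1}$$

In particular, $r_k\le1-\delta$ still holds in every iteration. Section 4 and Lemma 5.1 use only this fact, (1.2), (3.3) and $\sigma_k\le\sigma$. They therefore apply to Algorithm 2.

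In a slow iteration, $t_k\omega_k^2\ge1/C$. On a stretch, $\phi_k$ varies by at most $n\ln\Lambda$, and $\sum\|p_k^N\|\le C$ by (4.4). Summing Lemma 5.1 shows that there are at most $CT$ slow iterations in all. Quadratic convergence now follows from (9.1) and the first estimate in (7.1).

It remains to count the fast iterations $k<K$, where $\mu_K>2^{-L}\mu_0$. Consider one group. By (9.1) and Lemma 4.2, its fast iterations satisfy $r_k\le C_2\varepsilon_k$, with $1\le C_2\le C$. Discard the at most $C$ indices with $\varepsilon_k\ge1/(2C_2)$.

If a remaining fast iteration has $\varepsilon_k=s/\mu_k$, then $\mu_{k+1}\le C_2s$. All later indices of the group have then been discarded, so this happens at most once.

In the other remaining fast iterations, $\lambda_k=C_2\mu_k/s'$ satisfies

$$r_k\le\lambda_k<1/2,\qquad\lambda_{k+1}\le\lambda_k^2.$$

The $i$-th of them therefore has $r_k<2^{-2^{i-1}}$. Since $r_k>2^{-L}$, we get $i\le1+\log_2L$. Summing over at most $(n+1)T$ groups completes the proof. □

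## 10 Concluding Remarks

Under (1.3), a single inequality, $\mu_k\le D^k\mu_0/k!$, describes both the global and the superlinear behavior of the Zhang–Tapia algorithm. The factorial cannot be improved uniformly in the data, even among the problems on which the algorithm is eventually quadratic. Its source is the mixed products in $\omega_k$. Keeping them drives the iterates to the analytic center, while dropping them when they are small gives quadratic convergence of the gap.

Two limitations remain. First, we have not settled the range of caps between $\gamma/(12\ln(n/\gamma))$ and $4\gamma$. With fixed $\gamma$ and $\Gamma$ and the largest cap allowed by (1.3), the polynomial bound of [13] becomes $O(nL\ln n)$ instead of $O(nL)$. Second, the polynomial in $D$ has high degree, so Corollary 6.1 improves on that bound only when $L$ is large compared with $n$ and $\log\kappa$.
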